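# Realization of $L^1$-Contractive Node Conditions by On/Off-Switched Networks: The Threshold Is Four Roads

Claude

*Autonomous unpublished manuscript*

We consider scalar conservation laws with uniformly concave fluxes and no source term on a junction of $N$ roads, with at least one incoming and one outgoing road. The node is replaced by finitely many auxiliary arcs. All ends are closed or connected in pairs according to a schedule that does not depend on the data. We ask which node conditions arise when the total length of the auxiliary arcs tends to zero, with no bound on their number.

For $N\le4$ we prove that every complete $L^1$-dissipative germ arises in this way, with periodic schedules. For every $N\ge5$, every orientation of the roads and every choice of such fluxes, we construct a complete $L^1$-dissipative germ that does not arise for any schedules.

**Keywords:** on/off-control; scalar conservation law; network; submodular function

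**AMS Subject Classification:** 35L65; 35R02; 35B27; 76A30

## 1. Introduction

Our subject is the open-loop control of entropy solutions of

$$
\partial_t y_j+\partial_x f_j(y_j)=0\quad\text{on }]0,\infty[\times\Omega_j,\qquad y_j(0,\cdot)=u_j,\qquad j=1,\dots,N, \tag{1.1}
$$

where the half-lines $\Omega_j$ meet at $x=0$. An on/off-device can close the end of an arc or connect it directly to the beginning of another one. Junction models prescribe much more: priorities, shared capacities, and rules for redistributing flow when a road is empty or blocked. Such rules react to the state, whereas a fixed-time signal plan does not. We ask whether a single signal plan can nevertheless reproduce a given rule for all initial data at once.

Pfaff and Ulbrich [16] developed a sensitivity calculus for the switching times of one on/off-device. In their last section they consider nodes that connect arcs in time-dependent pairs. They ask whether different fluxes can be allowed, and whether switching can be combined with node conditions that split and merge flow. We study the extent to which switching itself produces such conditions.

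Open-loop switching is an $L^1$-contraction. The only candidates are therefore the $L^1$-contractive node conditions, described by the complete $L^1$-dissipative germs of [3, 14]. They include the vanishing viscosity condition [2]. Conditions with fixed positive turning ratios, as in [7], are not contractive [6].

Earlier work computes the effective condition of a given periodic signal. For two roads, Galise, Imbert and Monneau [9] obtain a flux limiter. The closest work to ours is by Cardaliaguet, Forcadel and Monneau [6]. They treat one periodic light at a junction of three roads and obtain a special class of germs, which need not contain the vanishing viscosity germ. They name junctions of four or more roads as an open problem. We take up the inverse question and allow auxiliary arcs of vanishing total length, in the spirit of closure problems in homogenization [5].

The answer depends only on the number of roads. Under assumption (A) below, **every contractive node condition is a limit of such on/off-networks if and only if $N\le4$.** The positive part covers all contractive rules for a crossing of two one-way streets and for three-way merges and diverges.

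We reduce the problem to inequalities between several states at once, indexed by submodular functions. The main work is to prove these inequalities for four roads. Their failure for five roads has two combinatorial antecedents. Živný, Cohen and Jeavons [17] showed that a conservative, nonexpansive Boolean map need not decrease all submodular functions. Comparator networks cannot compute $(x_1\wedge x_2)\vee(x_2\wedge x_3)\vee(x_3\wedge x_4)$, see the exercises in [10, §5.3.4]. The idea of treating only a generating subset of the germ is taken from [6].

The model is set up in §2, and §3 describes the structure of contractive node conditions. The results are stated in §4 and proved in §5.

## 2. Formulation of the realization problem

Road $j$ is *incoming*, with $\Omega_j=]-\infty,0[$ and $\varepsilon_j=1$, or *outgoing*, with $\Omega_j=]0,\infty[$ and $\varepsilon_j=-1$. We assume throughout:

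**(A)** Both kinds of roads occur. Each flux satisfies $f_j\in C^2([0,1])$, $f_j(0)=f_j(1)=0$ and $f_j''\le-m<0$. All data and solutions take values in $[0,1]$.

The substitution $y\mapsto1-y$ gives the convex fluxes of [16]. Let $V:=\max_j\|f_j'\|_\infty$, let $\theta_j$ be the maximizer of $f_j$, and put $\bar c_j:=f_j(\theta_j)$. Demand and supply are

$$
D_j(u):=f_j(\min(u,\theta_j)),\qquad S_j(u):=f_j(\max(u,\theta_j)).
$$

Entropy solutions are understood in the sense of [11] in the interior of each arc. They have strong traces at its ends [15].

### 2.1 *Contractive node conditions*

A *state* is a vector $p\in[0,1]^N$. Road $j$ is *active* in $p$ if $\varepsilon_jf_j'(p_j)>0$, and *passive* otherwise. Put $c_j(p):=D_j(p_j)$ for incoming roads and $c_j(p):=S_j(p_j)$ for outgoing roads. Then $c_j(p)=f_j(p_j)<\bar c_j$ on active roads and $c_j(p)=\bar c_j$ on passive roads.

We call $p$ a *Riemann trace* of a state $u$ if for each $j$ either $p_j=u_j$, or road $j$ is passive in $p$ and $f_j(u_j)\ne f_j(p_j)\le c_j(u)$. These are the traces at $x=0$ of the self-similar entropy solutions of (1.1) with datum $u$.

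**Definition 2.1** A set $\mathcal G$ of states is a *contractive node condition* (a complete $L^1$-dissipative germ) if

- **(G1)** every $p\in\mathcal G$ is *conservative*, i.e. $\sum_j\varepsilon_jf_j(p_j)=0$;
- **(G2)** $\mathcal D(p,r):=\sum_j\varepsilon_j\operatorname{sgn}(p_j-r_j)(f_j(p_j)-f_j(r_j))\ge0$ for all $p,r\in\mathcal G$;
- **(G3)** every state has a Riemann trace in $\mathcal G$.

A *$\mathcal G$-solution* is an entropy solution of (1.1) whose trace at $x=0$ lies in $\mathcal G$ for a.e. $t$.

By (G2) and Kružkov's inequality, each datum has at most one $\mathcal G$-solution [3, 14].

### 2.2 *Solutions on on/off-networks*

An *on/off-network* consists of the $N$ roads, finitely many *auxiliary arcs* $]0,\ell_e[$ with fluxes $f_e\in\{f_1,\dots,f_N\}$, and a schedule. Its *size* is $\sum_e\ell_e$. The right ends of the incoming roads and of the auxiliary arcs are *exits*. The left ends of the outgoing roads and of the auxiliary arcs are *entrances*.

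A *mode* is a partial matching between exits and entrances. A *schedule* is a piecewise constant choice of modes, with finitely many switchings in bounded time. An unmatched end is closed, so the trace of the flux vanishes there. If the exit of $e$ is matched with the entrance of $e'$, the two traces $u,v$ satisfy

$$
f_e(u)=f_{e'}(v)=\min(D_e(u),S_{e'}(v)). \tag{2.1}
$$

For $f_e=f_{e'}$, this says that the entropy solution continues across the connection. Auxiliary arcs are initially empty unless stated otherwise.

In each mode the network is a disjoint union of lines, half-lines, intervals and circles. Each connection is the interface problem of [1, 3], and each closed end is the boundary problem of [4]. These results and the finite speed of propagation give a unique solution for all data. It conserves mass, and the $L^1$-distance between two solutions with the same schedule does not increase.

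### 2.3 *Example: A priority merge*

The device of [16] is the case $N=2$ without auxiliary arcs. Now let roads $1,2$ enter road $3$, all with the same flux. The priority rule assigns them the fluxes $q_1=\min(c_1,c_3)$ and $q_2=\min(c_2,c_3-q_1)$. Either incoming road may use the full capacity when the other is empty.

A fixed-time light without auxiliary arcs cannot imitate this, because one of the two roads has green for at most half of the time. With auxiliary arcs it can, by Theorem 4.4.

## 3. General and structural properties

We use Oleinik's estimate [8] in local form. An entropy solution on $]t-\tau,t]\times]a-V\tau,b+V\tau[$ satisfies

$$
\partial_xy(t,\cdot)\ge-\frac1{m\tau}\quad\text{on }]a,b[. \tag{3.1}
$$

**Lemma 3.1** *The entropy solutions of (1.1) with a given datum form a precompact set in $C([0,T];L^1_{\rm loc})$, and their limits are again such solutions.*

*Proof.* On $\{|x|\ge V\tau\}$ all of them coincide for $t\le\tau$. For $t\ge\tau$, (3.1) gives a uniform local BV bound there, and hence uniform Lipschitz continuity in time with values in $L^1_{\rm loc}$. The remaining strip has width $V\tau$, which is arbitrarily small. Entropy inequalities pass to strong limits. ∎

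Next we describe node conditions through their fluxes; compare the Godunov fluxes of germs in [13]. A *flux rule* is a map $q$ from $\mathcal C:=\prod_j[0,\bar c_j]$ to itself such that

- **(R1)** $q_j(c)\le c_j$ for all $j$, and $\sum_j\varepsilon_jq_j(c)=0$;
- **(R2)** for $i\ne j$, $\varepsilon_jq_j$ is a nonincreasing function of $\varepsilon_ic_i$;
- **(R3)** if $q_j(c)<c_j$, then raising $c_j$ does not increase $q_j$.

By (R1) and (R2), $q_j$ is nondecreasing in $c_j$, and a change of $c_j$ that leaves $q_j$ fixed leaves all of $q$ fixed. In the situation of (R3), therefore, $q$ does not change. It follows that

$$
q_j(c)=\min(c_j,\kappa_j(c)), \tag{3.2}
$$

where $\kappa_j(c)$ is the value of $q_j$ after $c_j$ is replaced by $\bar c_j$. In particular, $\kappa_j$ does not depend on $c_j$.

**Lemma 3.2** *The contractive node conditions are exactly the sets $\mathcal G_q:=\{p: f_j(p_j)=q_j(c(p))\text{ for all }j\}$, where $q$ is a flux rule.*

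*Proof.* Say that $p$ *fits* $c$ on road $j$ if $f_j(p_j)\le c_j$, with equality if road $j$ is active. A state $u$ and all its Riemann traces fit $c(u)$ on every road. If $p$ and $r$ fit the same value $c_j$ on road $j$, then

$$
\varepsilon_j\operatorname{sgn}(p_j-r_j)(f_j(p_j)-f_j(r_j))=-|f_j(p_j)-f_j(r_j)|. \tag{3.3}
$$

Indeed, $\varepsilon_jf_j$ decreases on the passive range, and two active values have the same flux. If exactly one value is active, it has the larger flux and the smaller $\varepsilon_jp_j$.

Let $\mathcal G$ be contractive. By (G3), each $c\in\mathcal C$ is fitted on all roads by some $p\in\mathcal G$. By (G2) and (3.3), the vector $q(c):=(f_j(p_j))_j$ does not depend on the choice of $p$. Property (R1) is clear. If $q_j(c)<c_j$, then road $j$ is passive and $p$ still fits after $c_j$ is raised. This gives (R3).

Let $c'$ arise from $c$ by raising $c_i$, and put $\delta q:=q(c')-q(c)$. Then $\delta q_i\ge0$, because otherwise a state fitting $c'$ would also fit $c$. By (G2) and (3.3), $\delta q_i\ge\sum_{j\ne i}|\delta q_j|$. Together with $\sum_j\varepsilon_j\delta q_j=0$, this gives (R2).

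Clearly $\mathcal G\subset\mathcal G_q$. If $r\in\mathcal G_q$, its Riemann trace in $\mathcal G$ has the same fluxes as $r$, so it equals $r$. Thus $\mathcal G=\mathcal G_q$.

Conversely, let $q$ be a flux rule. Then (G1) holds for $\mathcal G_q$. The function $F_j(p):=\varepsilon_jq_j(c(p))$ is nonincreasing in $p_i$ for $i\ne j$. With $J:=\{j:p_j>r_j\}$ we get

$$
\sum_{j\in J}(F_j(p)-F_j(r))=\sum_{j\in J}F_j(p)+\sum_{j\notin J}F_j(r)\ge\sum_jF_j(\max(p,r))=0 .
$$

Adding the same inequality with $p$ and $r$ exchanged gives (G2).

Given $u$, let $p_j:=u_j$ if $f_j(u_j)=q_j(c(u))$. Otherwise let $p_j$ be the passive density with flux $q_j(c(u))$. Then $p$ is a Riemann trace of $u$. Passing from $c(u)$ to $c(p)$ only raises entries with $q_j<c_j$, so $p\in\mathcal G_q$. This is (G3). ∎

Let $\mathcal G^*$ be the set of states in $\mathcal G$ with at least two passive roads.

**Lemma 3.3** *If $r$ is conservative and $\mathcal D(p,r)\ge0$ for all $p\in\mathcal G^*$, then $r\in\mathcal G$.*

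*Proof.* Let $p\in\mathcal G$ be a Riemann trace of $r$, and suppose $p\ne r$. The fluxes differ on some road, and by conservation on at least two. These roads are passive in $p$, so $p\in\mathcal G^*$. But (3.3) gives $\mathcal D(p,r)<0$. ∎

## 4. Realizability

### 4.1 *Definitions and preliminary work*

**Definition 4.1** A contractive node condition $\mathcal G$ is *realizable* if there is a sequence of on/off-networks with sizes tending to zero and the following property. For every measurable datum $u$ and every $T$, the solutions converge on the roads in $C([0,T];L^1_{\rm loc})$ to a $\mathcal G$-solution with datum $u$.

Neither the networks nor their schedules may depend on $u$.

Let $\mathcal K$ be a finite set. A function $h$ on its subsets is *submodular* if $h(A\cap B)+h(A\cup B)\le h(A)+h(B)$. We normalize $h(\emptyset)=0$. Submodularity implies that

$$
h(A\cup M)-h(A'\cup M)\ \text{ is nonincreasing in }M\qquad(A'\subset A,\ M\cap A=\emptyset). \tag{4.1}
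$$

Write $h(k\,|\,A):=h(A\cup\{k\})-h(A)$. For an ordering $\pi$ of $\mathcal K$, let $\pi_{<k}$ be the set of elements preceding $k$, and put $w^\pi_k:=h(k\,|\,\pi_{<k})$. We say that $\pi$ *sorts* a vector if it lists its entries in nonincreasing order. For vectors $u\ge0$ define

$$
\Phi(u):=\int_0^\infty h(\{k:u^k>\xi\})\,d\xi,\qquad Q_j(u):=\int_0^1f_j'(\xi)\,h(\{k:u^k>\xi\})\,d\xi .
$$

If $\pi$ sorts $u$, then $\Phi(u)=\sum_kw_k^\pi u^k$. For $u\in[0,1]^{\mathcal K}$ we also have

$$
Q_j(u)=\sum_kw^\pi_kf_j(u^k). \tag{4.2}
$$

By [12], $\Phi(u)=\max_\pi\sum_kw_k^\pi u^k$. Thus $\Phi$ is convex and subadditive, and $w^\pi$ is a subgradient at every $u$ sorted by $\pi$.

A finite family of states $(p^k)_{k\in\mathcal K}$ is *jointly dissipative* if

$$
\mathcal D_h:=\sum_j\varepsilon_jQ_j\big((p_j^k)_{k\in\mathcal K}\big)\ge0\quad\text{for every submodular }h. \tag{4.3}
$$

The choice $h(A)=\pm\mathbf 1_A(k)$ shows that each $p^k$ is then conservative. The choice $h(A)=|\mathbf 1_A(k)-\mathbf 1_A(l)|$ gives $\mathcal D(p^k,p^l)\ge0$.

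*Remark 4.2* The reflection $y\mapsto1-y(t,-x)$, $f_j\mapsto f_j(1-\cdot)$ exchanges incoming and outgoing roads. It preserves passive roads and contractive node conditions. It also preserves (4.3), with $h$ replaced by $A\mapsto h(\mathcal K\setminus A)-h(\mathcal K)$.

**Proposition 4.3** *Consider on/off-networks with sizes tending to zero. Let $y_n^k$, $k\in\mathcal K$, be solutions on the $n$-th network, and suppose $y_n^k\to y^k$ on the roads in $C([0,T];L^1_{\rm loc})$. Then the traces of the $y^k$ at $x=0$ are jointly dissipative for a.e. $t\in]0,T[$.*

*Proof.* Fix $h$. We first show that entropy solutions $y=(y^k)_k$ on an arc satisfy

$$
\partial_t\Phi(y)+\partial_xQ(y)\le0 . \tag{4.4}
$$

Locally they solve Cauchy problems, so they are limits of smooth solutions of $y_t+f(y)_x=\eta y_{xx}$. Lipschitz functions that agree on a set have the same derivatives a.e. on it. For smooth solutions, (4.2) therefore gives

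$$
\partial_t\Phi(y)+\partial_xQ(y)=\eta\sum_kw^\pi_ky^k_{xx}
$$

a.e. on the set where $\pi$ sorts $y$. Apply the subgradient inequality to second difference quotients in $x$. This bounds the right-hand side by $\eta\,\partial_{xx}\Phi(y)$ in the sense of distributions, and $\eta\to0$ gives (4.4).

At a closed end, $Q=0$ by (4.2). At a connection, let $u,v$ be the vectors of traces and $q$ the vector of fluxes in (2.1). Let $\pi$ sort $u$ and $\pi'$ sort $v$. We pass from $\pi$ to $\pi'$ by adjacent transpositions that exchange only pairs $k,l$ with $k$ before $l$ in $\pi$ and $l$ before $k$ in $\pi'$.

For such a pair, $u^k\ge u^l$ and $v^k\le v^l$, so $q^k\ge q^l$. If $A$ is the set of elements preceding the pair, the transposition lowers $\sum_iw_iq^i$ by

$$
\big(h(k\,|\,A)-h(k\,|\,A\cup\{l\})\big)(q^k-q^l)\ge0 .
$$

Hence $Q_e(u)\ge Q_{e'}(v)$.

Now test (4.4) with $0\le\varphi\in C_c^\infty(]0,T[\times\mathbb R)$ on the roads and with $\varphi(t,0)$ on the auxiliary arcs. The boundary terms have a nonnegative sum, and the integrals over the auxiliary arcs tend to zero. In the limit,

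$$
\sum_j\iint\Phi(y_j)\varphi_t+Q_j(y_j)\varphi_x\,dx\,dt\ge0 .
$$

Concentrating $\varphi$ at $x=0$ gives $\mathcal D_h\ge0$ for a.e. $t$. Finally let $h$ run through a countable dense set. ∎

### 4.2 *Main results*

**Theorem 4.4** *Let (A) hold and let $N\le4$. Then every contractive node condition is realizable. The schedules can be chosen periodic, with periods tending to zero.*

**Theorem 4.5** *Let (A) hold and let $N\ge5$. Then some contractive node condition $\mathcal G$ is not realizable. More precisely, there are six constant $\mathcal G$-solutions that are not simultaneously limits of solutions on any one sequence of on/off-networks with sizes tending to zero, on any interval $[0,T]$ with $T>0$.*

For $N\le4$, one sequence of fixed-time signal plans thus reproduces the values under $\mathcal G$ of all tracking functionals $\sum_j\int_{a_j}^{b_j}\psi(y_j(\bar t,x),y_{d,j}(x))\,dx$, with $\psi$ continuous and $y_d$ bounded, for all initial data.

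## 5. Proof of the main results

In §5.1 we build a network for any jointly dissipative family. In §5.2 we show that finite families in $\mathcal G^*$ are jointly dissipative when $N\le4$. The theorems follow in §5.3 and §5.4.

### 5.1 *Construction of the networks*

We use two operations on auxiliary arcs.

**Lemma 5.1**

*(i) (Stirring) If the exit of an arc is matched with its own entrance, the density converges uniformly to its mean as $t\to\infty$.*

*(ii) (Pouring) Match the exit of $e$ with the entrance of $e'\ne e$, and close the two other ends. If the initial masses are $a,a'$, they converge to $a-\tau$ and $a'+\tau$, where $\tau=\min(a,\ell_{e'}-a')$.*

*Proof.* (i) The solution is periodic in $x$. By (3.1), its oscillation is at most $\ell_e/(mt)$.

(ii) Along the two arcs, $\frac{d}{dt}\int xy\,dx=\int f(y)\,dx$. Hence $\int_0^\infty\!\int f(y)\,dx\,dt<\infty$. By (3.1), the orbit for $t\ge1$ is precompact in $L^1$.

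Let $y(t_n)\to z_0$ with $t_n\to\infty$. By contraction, $y(t_n+\cdot)$ converges to the solution $z$ with datum $z_0$, and $f(z)=0$. So $z$ is stationary with values in $\{0,1\}$. By (3.1), it is nondecreasing on each arc.

If $e$ were not empty and $e'$ not full, the traces of $z$ at the connection would be $1$ and $0$. This violates (2.1). Conservation of mass now determines the limit masses. ∎

**Proposition 5.2** *Let $(p^k)_{k\in\mathcal K}$ be jointly dissipative and let $\eta>0$. There is an on/off-network with a periodic schedule, of size and period at most $\eta$, whose solutions $y^k$ with the constant data $p^k$ satisfy*

$$
\sum_j\|y_j^k(t,\cdot)-p_j^k\|_{L^1(\Omega_j)}\le\eta(1+t)\qquad(t\ge0,\ k\in\mathcal K).
$$

*Proof.* We call $k$ the *scenario*. Put $\ell:=V+1$. For $A\subset\mathcal K$, let $I_{j,A}$ be the set of $\xi\in]0,1[$ with $\{k:p_j^k>\xi\}=A$. Define

$$
\alpha_{j,A}:=\int_{I_{j,A}}(\ell+\varepsilon_jf_j')\,d\xi\ge0,\qquad\beta_{j,A}:=\ell\,|I_{j,A}|,\qquad\nu(A):=\sum_j(\alpha_{j,A}-\beta_{j,A}).
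$$

Then $\sum_A\nu(A)=0$ and $\sum_A\nu(A)h(A)=\mathcal D_h\ge0$ for every submodular $h$. By Farkas' lemma there are numbers $\omega_{A,B}\ge0$ with

$$
\nu=\sum_{A,B}\omega_{A,B}\,(\delta_A+\delta_B-\delta_{A\cap B}-\delta_{A\cup B}). \tag{5.1}
$$

*Step 1: A module.* A module consists of the following arcs, each with a constant reference density in scenario $k$:

- for each road $j$, a *port* of length $\ell$ with flux $f_j$ and density $p_j^k$;
- finitely many empty *cups*, one for each use of a cup below (cups of length zero are omitted);
- for each $A\subset\mathcal K$, a *store* of length $2r$ with density $\frac12\mathbf 1_A(k)$, where $r$ exceeds the total length of the cups.

Cups and stores carry the flux $f_1$.

For one unit of time, connect each road to its port and close all other ends. The shock issuing from the closed end of a port does not reach the road, because $\ell>V$. So the roads keep the values $p_j^k$, and port $j$ ends with the mass

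$$
\ell p_j^k+\varepsilon_jf_j(p_j^k)=\sum_{A\ni k}\alpha_{j,A}.
$$

*Step 2: Restoring the module.* Disconnect the roads. We first describe the schedule as if each pouring attained its limit in Lemma 5.1(ii).

(a) Pour port $j$ successively into cups of lengths $\alpha_{j,A}$, taking the nested sets $A$ in decreasing order. The port is emptied, and the cup for $A$ receives $\alpha_{j,A}\mathbf 1_A(k)$. Pour this cup into store $A$.

(b) For each pair $A,B$, fill two cups of length $\omega_{A,B}$ from the stores $A$ and $B$. Pour the first cup into the second. They now hold $\omega_{A,B}\mathbf 1_{A\cap B}(k)$ and $\omega_{A,B}\mathbf 1_{A\cup B}(k)$. Pour them into the stores $A\cap B$ and $A\cup B$.

(c) For each $j$ and $A$, fill a cup of length $\beta_{j,A}$ from store $A$ and pour it into port $j$.

At every stage, store $A$ holds $\mathbf 1_A(k)$ times a number in $]0,2r[$ that does not depend on $k$. By (5.1), this number returns to $r$. The cups end up empty, and port $j$ holds $\ell p_j^k$. So all masses are restored in every scenario.

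There are finitely many pourings and scenarios, and the limit masses depend Lipschitz continuously on the initial masses. We can therefore choose finite durations, one after another, that restore all masses up to an arbitrarily small error. Then we stir every arc. By Lemma 5.1(i), we obtain a cycle of some integer length $L$ after which the module is within $L^1$-distance $\eta$ of its reference state, in every scenario.

*Step 3: The network.* Scale lengths and times by $\delta$. Take $L$ copies of the module and run their cycles periodically, with time shifts $0,\delta,\dots,(L-1)\delta$. Exactly one copy is connected to the roads at each time. For small $\delta$, the size and the period are at most $\eta$.

In scenario $k$, consider the periodic trajectory in which each copy is reset to its reference state at the end of its cycle. It equals $p^k$ on the roads and is an exact solution between resets. The resets occur at multiples of $\delta$, and each has $L^1$-norm at most $\eta\delta$. At $t=0$, its distance from $y^k$ is at most the size of the network. The estimate follows from $L^1$-contraction. ∎

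### 5.2 *Joint dissipativity for four roads*

A subset of a partially ordered set is an *up-set* if it contains all points above any of its points. In a finite grid $\Pi=Z'\times Z''\subset\mathbb R^2$, a *quadrant* is a set $\{z\in\Pi:z\ge a\}$ with $a\in\Pi$, or the empty set. Half-planes that are up-sets and depend on one coordinate are quadrants.

**Lemma 5.3** *Let $g$ be submodular on the subsets of $\Pi$, with $g(\emptyset)=0$. There is a signed measure $E$ on $\Pi$ with $E=g$ on quadrants and $E\ge g$ on up-sets.*

*Proof.* The indicators of the nonempty quadrants form a basis of $\mathbb R^\Pi$, so the first requirement defines $E$.

Build an up-set column by column, from right to left. Each new column is $\Gamma\setminus\Gamma'$, where $\Gamma$ is a quadrant and $\Gamma'$ is $\Gamma$ without its first column. The part already built contains $\Gamma'$. By (4.1), adding the column increases $g$ by at most $g(\Gamma)-g(\Gamma')=E(\Gamma\setminus\Gamma')$. ∎

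**Proposition 5.4** *Let $N\le4$ and let $\mathcal G$ be contractive. Then every finite family $(p^k)_{k\in\mathcal K}$ in $\mathcal G^*$ is jointly dissipative.*

*Proof.* By Remark 4.2, we may assume that at most two roads are incoming. We number the outgoing roads first. Write $\mathcal G=\mathcal G_q$ and fix $h$. The states are conservative, so subtracting a multiple of $|A|$ from $h(A)$ does not change $\mathcal D_h$. We may thus assume $h(\mathcal K)=0$.

*Step 1: Reduction to up-sets.* Use the coordinates $z_j:=\varepsilon_j(c_j-\bar c_j)$ on $\mathcal C$. They are nonnegative for outgoing roads and nonpositive for incoming roads. Let $z^k$ correspond to $c(p^k)$. Then $z_j^k\ne0$ exactly when road $j$ is active in $p^k$. Since $N\le4$, each $z^k$ has at most two nonzero coordinates.

Let $Z$ be the set of points of $\prod_j(\{0\}\cup\{z_j^k:k\in\mathcal K\})$ with at most two nonzero coordinates. For $A\subset Z$, write $h(A)$ for $h(\{k:z^k\in A\})$. This is a submodular function on $Z$ with $h(\emptyset)=h(Z)=0$. From now on, $\Phi$ and $w^\pi$ refer to it. Points other than the $z^k$ do not affect $h$, and we call them *null*.

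For $0<\lambda<\bar c_j$, define subsets of $Z$ by

$$
\begin{aligned}
H_{j,\lambda}&:=\{c_j\le\lambda\},& U_{j,\lambda}&:=H_{j,\lambda}\cup\{\kappa_j>\lambda\}&&(j\text{ outgoing}),\\
H_{j,\lambda}&:=\{c_j>\lambda\},& U_{j,\lambda}&:=H_{j,\lambda}\cap\{\kappa_j\le\lambda\}&&(j\text{ incoming}).
\end{aligned}
$$

By (R2), these are up-sets in the coordinates $z$. We abbreviate $\sum_j\int_0^{\bar c_j}\cdots\,d\lambda$ by $\int$ and omit the indices of $H$ and $U$. By (3.2) and (R1),

$$
\int(\mathbf 1_H-\mathbf 1_U)=\sum_j\varepsilon_jq_j=0\quad\text{on all of }Z. \tag{5.2}
$$

Substituting $\lambda=f_j(\xi)$ on the two monotone branches of $f_j$ gives

$$
Q_j\big((p_j^k)_k\big)=\int_0^{\bar c_j}\Big[h(\{k:D_j(p_j^k)>\lambda\})-h(\{k:S_j(p_j^k)\le\lambda\})\Big]d\lambda .
$$

For an incoming road these two sets correspond to $H_{j,\lambda}$ and $U_{j,\lambda}$. For an outgoing road they correspond to $U_{j,\lambda}$ and $H_{j,\lambda}$. Hence

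$$
\mathcal D_h=\int\big(h(H)-h(U)\big). \tag{5.3}
$$

The same identification yields the following facts, up to null points.

- **(F1)** For an outgoing road $j$, the set $U_{j,\lambda}$ contains $\{z_j\ne0\}$.
- **(F2)** For an incoming road $j$, the sets $U_{j,\lambda}$ are nested in $\lambda$ and do not meet $\{z_j\ne0\}$.

*Step 2: A linear functional.* Let $\Pi_{ij}\subset Z$ be the $(i,j)$ coordinate plane, and let $X_{ij}:=\{z_i\ne0,\ z_j\ne0\}\subset\Pi_{ij}$. For each pair of roads put

$$
g_{ij}(A):=h\big((A\cap Y_{ij})\cup M_{ij}\big)-h(M_{ij}),
$$

with the following choices.

| Pair of roads | $Y_{ij}$ | $M_{ij}$ |
|---|---|---|
| $i$ outgoing, $j$ incoming | $X_{ij}$ | $\{z_i\ne0\}\setminus X_{ij}$ |
| both incoming | $X_{ij}$ | $Z\setminus X_{ij}$ |
| $1,2$, both outgoing | $X_{12}$ | $\emptyset$ |
| $1,3$, both outgoing | $\Pi_{13}\cap\{z_3>0\}$ | $X_{23}$ |
| $2,3$, both outgoing | $\Pi_{23}\cap\{z_3>0\}$ | $X_{13}$ |

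Let $E_{ij}$ be the measure on $\Pi_{ij}$ that Lemma 5.3 assigns to $g_{ij}$. We write $E_{ij}(\varphi)$ for the integral of a function $\varphi$.

Let $w^i$ be the vector $w^\pi$ for an ordering of $Z$ that sorts $z_i$, and let $e_i$ be the $i$-th unit vector. For $\varphi:Z\to\mathbb R$ define

$$
\Delta_{ij}\varphi(z):=\varphi(z)-\varphi(z_ie_i)-\varphi(z_je_j)+\varphi(0)\qquad(z\in\Pi_{ij}),
$$

$$
\mathcal E(\varphi):=\sum_i\sum_{z\in Z}w^i_z\,\varphi(z_ie_i)+\sum_{i<j}E_{ij}(\Delta_{ij}\varphi).
$$

For an up-set $U$, put $U^i:=\{z\in Z:z_ie_i\in U\}$. Then

$$
\mathcal E(\mathbf 1_U)=\sum_ih(U^i)+\sum_{i<j}E_{ij}(\Delta_{ij}\mathbf 1_U). \tag{5.4}
$$

Each $H$ depends on one coordinate, so $\mathcal E(\mathbf 1_H)=h(H)$. Since $\mathcal E$ is linear, (5.2) and (5.3) give

$$
\mathcal D_h=\int\big(\mathcal E(\mathbf 1_U)-h(U)\big). \tag{5.5}
$$

*Step 3: Up-sets containing the origin.* Let $0\in U$. Then $U^i=Z$ for outgoing $i$, and $\Delta_{ij}\mathbf 1_U=0$ if $i$ and $j$ are both outgoing.

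For incoming $j$, put $P_j:=U\cup U^j$. This set arises from $U^j$ by enlarging its part in $X_{ij}$ to $U\cap X_{ij}$, successively for each outgoing $i$. The part outside $X_{ij}$ always contains $\{z_j=0\}\supset M_{ij}$. By (4.1), each enlargement changes $h$ by at most

$$
g_{ij}(U)-g_{ij}(U^j)\le E_{ij}(\mathbf 1_U-\mathbf 1_{U^j})=E_{ij}(\Delta_{ij}\mathbf 1_U).
$$

Therefore

$$
h(P_j)\le h(U^j)+\sum_{i\text{ outgoing}}E_{ij}(\Delta_{ij}\mathbf 1_U). \tag{5.6}
$$

If $j$ is the only incoming road, then $U=P_j$. If there are two incoming roads $j,l$, put $M:=M_{jl}$ and $P:=P_j\cap(U\cup M)$. Then

$$
P_j\cup(U\cup M)=U^j\cup M,\qquad P\cup P_l=U^l\cup M,\qquad P\cap P_l=U .
$$

Apply submodularity twice and use $g_{jl}(Z)=-h(M)$. This gives

$$
\begin{aligned}
h(U)&\le h(P_j)+h(P_l)+g_{jl}(U)-g_{jl}(U^j)-g_{jl}(U^l)+g_{jl}(Z)\\
&\le h(P_j)+h(P_l)+E_{jl}(\Delta_{jl}\mathbf 1_U).
\end{aligned}
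$$

In both cases, (5.4) and (5.6) show that $h(U)\le\mathcal E(\mathbf 1_U)$.

*Step 4: Up-sets not containing the origin.* Let $0\notin U$. Then $U^j=\emptyset$ for incoming $j$, and $\Delta_{jl}\mathbf 1_U=0$ if $j$ and $l$ are both incoming.

For outgoing $i$, put $P_i:=U\cap U^i\subset\{z_i>0\}$. This set arises from $U^i$ by reducing its part in $X_{ij}$ to $U\cap X_{ij}$, successively for each incoming $j$. The part outside $X_{ij}$ is always contained in $M_{ij}$. By (4.1), each reduction changes $h$ by at most $g_{ij}(U)-g_{ij}(U^i)\le E_{ij}(\Delta_{ij}\mathbf 1_U)$. Therefore

$$
h(P_i)\le h(U^i)+\sum_{j\text{ incoming}}E_{ij}(\Delta_{ij}\mathbf 1_U). \tag{5.7}
$$

If there is only one outgoing road, then $U=P_1$. Otherwise put

$$
R:=P_1\cup(U\cap X_{12})\cup P_2 .
$$

Forming this union from left to right, we meet the intersections $U^1\cap X_{12}$ and $U^2\cap X_{12}$. Hence

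$$
h(R)\le h(P_1)+h(P_2)+E_{12}(\Delta_{12}\mathbf 1_U). \tag{5.8}
$$

If there are exactly two outgoing roads, then $U=R$. So with at most two outgoing roads the integrand in (5.5) is nonnegative, and the proposition is proved in this case.

It remains to treat three outgoing roads and the incoming road $4$. By Step 3, we need only consider the sets $U=U_{j,\lambda}$ with $0\notin U$. Write $\int_{\rm out}$ and $\int_{\rm in}$ for the integrals over these sets with $j\le3$ and with $j=4$. From (5.4), (5.7) and (5.8),

$$
\mathcal E(\mathbf 1_U)\ge h(R)+h(P_3)+\sum_{i=1,2}E_{i3}(\mathbf 1_U-\mathbf 1_{U^i}-\mathbf 1_{U^3}). \tag{5.9}
$$

On $\Pi_{i3}$, $i=1,2$, the sets $R$ and $P_3$ coincide with $U^i$ and $U^3$. Outside $X_{13}\cup X_{23}$, the set $U$ is the disjoint union of $R$ and $P_3$. Define

$$
\Lambda:=\begin{cases}R\cap P_3,&j\le3,\\ P_3,&j=4,\end{cases}\qquad\mu(\Lambda):=h(\Lambda)-g_{13}(\Lambda)-g_{23}(\Lambda).
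$$

The set $\Lambda$ lies in $\{z_3>0\}$ and meets each of $\Pi_{13}$ and $\Pi_{23}$ in a quadrant. By (F2), it is contained in $\Pi_{13}\cup\Pi_{23}$ up to null points.

We show that the outgoing roads leave a surplus $\mu(\Lambda)$ in (5.5), and that this surplus pays for the incoming road.

*Step 5: The outgoing roads.* We claim that for $j\le3$,

$$
\mathcal E(\mathbf 1_U)-h(U)\ge\mu(\Lambda). \tag{5.10}
$$

By the symmetry between roads $1$ and $2$, assume $j\in\{2,3\}$. Since $\kappa_j$ does not depend on $c_j$, the set $U$ coincides with $U^2\cup U^3$ on $\Pi_{23}$. So the term with $i=2$ in (5.9) equals $-g_{23}(\Lambda)$. Moreover, by (F1), the set $X:=X_{23}$ is contained in $R\cup P_3$ up to null points.

Put $Y:=Y_{13}$, $P':=P_3\cap(\Lambda\cup X)$ and $A:=(U\cap Y)\cup X$. Submodularity gives

$$
\begin{aligned}
h(P')+h(P_3\cup X)&\le h(P_3)+h(\Lambda\cup X),\\
h(\Lambda)+h(R\cup X)&\le h(R)+h(P'),\\
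h((U^1\cap Y)\cup X)+h(R\cup A)&\le h(R\cup X)+h(A),\\
h((U^3\cap Y)\cup X)+h(U)&\le h(R\cup A)+h(P_3\cup X).
\end{aligned}
$$

Their sum is

$$
h(U)+h(\Lambda)-g_{13}(\Lambda)\le h(R)+h(P_3)+g_{13}(U)-g_{13}(U^1)-g_{13}(U^3).
$$

Together with Lemma 5.3 and (5.9), this proves (5.10).

*Step 6: The incoming road.* Put $n_0:=\int_{\rm in}\mathbf 1_R$ and $\bar v:=\int_{\rm in}\mathbf 1_U\ge n_0$. The function $\bar v$ is nondecreasing on $Z$. By (F2), $\int_{\rm in}h(U)=\Phi(\bar v)$. By subadditivity, $\int_{\rm in}h(R)\ge\Phi(n_0)$. Combining (5.5), Step 3, (5.9) and (5.10), we obtain

$$
\mathcal D_h\ge\int_{\rm out}\mu(\Lambda)+\int_{\rm in}\mu(\Lambda)+\sum_{i=1,2}E_{i3}(\bar v-n_0)-\big(\Phi(\bar v)-\Phi(n_0)\big). \tag{5.11}
$$

We estimate the last bracket along a path from $n_0$ to $\bar v$.

Only finitely many sets $U$ occur. Each has $U^3=\{z_3\ge\zeta\}$ for some $\zeta\in]0,\infty]$. Arrange the indices of $\int_{\rm out}$ and $\int_{\rm in}$ on one interval $[0,\bar\sigma]$, preserving measure, so that $\zeta$ is nondecreasing and the corresponding set $\Lambda_\sigma$ is piecewise constant in $\sigma$. Put

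$$
n_\sigma:=n_0+\int_0^\sigma\mathbf 1_{\Lambda_\tau}\,d\tau,\qquad v_\sigma:=\min(n_\sigma,\bar v),\qquad B_\sigma:=\Lambda_\sigma\cap\{n_\sigma<\bar v\}.
$$

Outside $X_{13}\cup X_{23}$ we have $n_{\bar\sigma}=\bar v$. On $\Pi_{i3}$, $i=1,2$, applying $\Delta_{i3}$ to (5.2) gives

$$
\bar v=n_0+\int_{\rm in}\mathbf 1_{U^3}+\int_{\rm out}(\mathbf 1_{U^i}+\mathbf 1_{U^3}-\mathbf 1_U)\le n_{\bar\sigma},
$$

because $U\supset U^i\cup U^3$ there. Thus $v_\sigma$ is a piecewise affine path from $n_0$ to $\bar v$ with derivative $\mathbf 1_{B_\sigma}$. For a.e. $\sigma$, the set $\Lambda_\sigma\setminus B_\sigma$ lies in $X_{13}\cup X_{23}$.

Let $\pi$ sort $v_\sigma$, with ties broken by decreasing $z_1+z_2$. For all but finitely many $\sigma$, the same ordering sorts the path near $\sigma$. Dropping the index $\sigma$ from the sets, we then have $\frac d{d\sigma}\Phi(v_\sigma)=\sum_{z\in B}w_z^\pi$. Define

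$$
\begin{aligned}
\rho(z)&:=h(z\,|\,\Lambda\cap\pi_{<z}),&&z\in\Lambda,\\
\rho_i(z)&:=h\big(z\,|\,(\Lambda\cap\Pi_{i3}\cap\pi_{<z})\cup M_{i3}\big),&&z\in\Lambda\cap\Pi_{i3},\ i=1,2.
\end{aligned}
$$

These numbers sum to $h(\Lambda)$ and to $g_{i3}(\Lambda)$, respectively. By (4.1), $w_z^\pi\le\rho(z)$. Also $\rho(z)\ge\rho_i(z)$, because $\Lambda\subset\Pi_{i3}\cup M_{i3}$ up to null points. Each point of $\Lambda\setminus B$ lies in exactly one of the two planes. Therefore

$$
\frac d{d\sigma}\Phi(v_\sigma)\le h(\Lambda)-\sum_{z\in\Lambda\setminus B}\rho(z)\le\mu(\Lambda)+\sum_{i=1,2}\ \sum_{z\in B\cap\Pi_{i3}}\rho_i(z). \tag{5.12}
$$

A point of $\Lambda_\sigma$ satisfies the condition $z_3\ge\zeta$ of every earlier $\Lambda_\tau$. Hence on the quadrant $\Lambda\cap\Pi_{i3}$, the function $n_\sigma$ depends only on $z_i$ and is nondecreasing.

Since $\bar v$ is nondecreasing, each nonempty column $\{z_i=\text{const}\}$ of $B\cap\Pi_{i3}$ has the form $\Gamma\setminus\Gamma'$ as in Lemma 5.3, with $\Gamma\subset\Lambda$. On this column, $v_\sigma=n_\sigma$ is constant. On $\Gamma'$, both $n_\sigma$ and $\bar v$ are at least this constant. By the rule for ties, all of $\Gamma'$ precedes the column.

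By (4.1), the sum of $\rho_i$ over the column is then at most $g_{i3}(\Gamma)-g_{i3}(\Gamma')=E_{i3}(\Gamma\setminus\Gamma')$. So (5.12) yields

$$
\frac d{d\sigma}\Phi(v_\sigma)\le\mu(\Lambda_\sigma)+\sum_{i=1,2}E_{i3}(\mathbf 1_{B_\sigma}).
$$

Integrating over $[0,\bar\sigma]$ shows that the right-hand side of (5.11) is nonnegative. ∎

### 5.3 *Proof of Theorem 4.4*

Let $p^1,p^2,\dots$ be dense in $\mathcal G^*$. By Proposition 5.4, we can apply Proposition 5.2 to $p^1,\dots,p^n$ with $\eta=1/n$. This defines the $n$-th network. For each fixed $k$, the solutions with datum $p^k$ converge to $p^k$.

Let $u$ be any datum, and let $y_n$ be the solutions with this datum. By Lemma 3.1, every subsequence has a further subsequence that converges, for all $T$, to an entropy solution $y$ of (1.1). Let $r(t)$ be its trace at $x=0$.

Apply Proposition 4.3 to the pairs $(y,p^k)$. For a.e. $t$, the state $r(t)$ is conservative and $\mathcal D(p^k,r(t))\ge0$ for all $k$. Since $\mathcal D$ is continuous, the inequality extends to all of $\mathcal G^*$. By Lemma 3.3, $r(t)\in\mathcal G$.

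So $y$ is a $\mathcal G$-solution. By uniqueness, the whole sequence converges. ∎

### 5.4 *Proof of Theorem 4.5*

By Remark 4.2, we may assume that roads $1,2,3$ are incoming and road $5$ is outgoing. Road $4$ is incoming (case I) or outgoing (case O). On all further roads we put $q_j:=0$. Let $\gamma:=\frac18\min_j\bar c_j$.

*The flux rule.* Put $a_i:=\min(c_i,\gamma)$ for the incoming roads $i\le4$. In case O put $a_4:=\gamma-\min(c_4,\gamma)$. Each $a_i$ is nondecreasing in $\varepsilon_ic_i$. Each of the first three roads yields to two others:

$$
\begin{aligned}
d_1&:=\min(c_1,\,2\gamma-\max(a_2,a_4)),\\
d_2&:=\min(c_2,\,2\gamma-\max(a_1,a_3)),\\
d_3&:=\min(c_3,\,2\gamma-\max(a_1,a_2)).
\end{aligned}
$$

Let $W(\tau):=\sum_{i\le3}\min(d_i,\tau)$ and $W^*:=W(2\gamma)$. Define $b$, $q_4$ and $q_5$ as follows.

| Case | $b$ | $q_4$ | $q_5$ |
|---|---|---|---|
| I | $(c_5-a_4)_+$ | $\min(a_4,c_5)$ | $\min(c_5,W^*+a_4)$ |
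| O | $c_5+\gamma-a_4$ | $\min(W^*,\gamma-a_4)$ | $\min(c_5,(W^*+a_4-\gamma)_+)$ |

Let $\bar\tau$ be the largest $\tau\in[0,2\gamma]$ with $W(\tau)\le b$, and put $q_i:=\min(d_i,\bar\tau)$ for $i\le3$. Then $q_1+q_2+q_3=\min(W^*,b)$, and (R1) follows.

To prove (R2), we first show that $W(\tau)$ is nondecreasing in $c_1,c_2,c_3$. For $\tau\le\gamma$ it equals $\sum_{i\le3}\min(c_i,\tau)$. Let $\tau>\gamma$. Raising $c_i$ beyond $\gamma$ affects only $d_i$. Raising it within $[0,\gamma]$ increases the $i$-th term at unit rate and decreases any other term at most at unit rate. At most one other term decreases:

- $c_3$ affects only $d_2$.
- $c_1$ does not affect $d_2$ if $c_2\le\gamma$, and it does not affect $d_3$ if $c_2>\gamma$.
- $c_2$ does not affect $d_1$ if $c_1\le\gamma$, and it does not affect $d_3$ if $c_1>\gamma$.

Similarly, $W(\tau)+a_4$ is nondecreasing in $a_4$, and the condition $W(\tau)=0$ does not depend on $a_4$.

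It follows that $\bar\tau$ is nonincreasing in $c_1,c_2,c_3,a_4$ and nondecreasing in $c_5$. This gives (R2) for $j\le3$. For $j=4,5$ it can be read off from the table.

For (R3), note that each $q_j$, $j\le5$, is the minimum of $c_j$ and a quantity that does not increase with $c_j$. For $j\le3$ this follows from the monotonicity of $\bar\tau$. For $q_4$ in case O, use $\min(W^*,\gamma)=\min(c_1+c_2+c_3,\gamma)$. The other cases are explicit. By Lemma 3.2, $\mathcal G_q$ is contractive.

*The six states.* Let $\mathcal K$ consist of the two-element subsets of $\{1,2,3,4\}$, and let $T_i:=\{k\in\mathcal K:i\in k\}$. Put

$$
k_1:=\{1,3\},\qquad k_2:=\{2,4\},\qquad k_3:=\{3,4\},\qquad B:=\{k_1,k_2,k_3\}.
$$

Define $p^k$ as follows.

- Road $i\le3$ has density $0$ if $i\notin k$. Otherwise it is passive, with flux $2\gamma$ for $k=k_i$ and flux $\gamma$ for the other two $k\in T_i$.
- In case I, road $4$ is passive with flux $\gamma$ if $4\in k$, and has density $0$ otherwise.
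- In case O, road $4$ has density $1$ if $4\in k$, and is passive with flux $\gamma$ otherwise.
- Road $5$ is passive. Its flux is $2\gamma+\gamma\mathbf 1_B(k)$ in case I and $\gamma+\gamma\mathbf 1_B(k)$ in case O.
- All further roads have density $0$.

At $c(p^k)$ we find $a_i=\gamma\mathbf 1_{T_i}(k)$ for $i\le4$ and $\bar\tau=2\gamma$. The numbers $d_i$ equal the listed fluxes, and $W^*+a_4=2\gamma+\gamma\mathbf 1_B(k)$. Hence $p^k\in\mathcal G_q$.

*The violated inequality.* Let $h(T_i):=2$, and let $h(A):=\min(|A|,3)$ for all other $A\subset\mathcal K$. This is the rank function of the six intersection points of four lines in general position in the projective plane. It is therefore submodular. Since $B$ is none of the $T_i$, we have $h(B)=3$.

We evaluate (4.2). On road $i\le3$, the two states with flux $\gamma$ have the highest density, and $k_i$ comes next. Their weights are $1,1,0$, so $Q_i=2\gamma$.

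On road $4$ the set $T_4$ comes first. So $Q_4=2\gamma$ in case I and $Q_4=\gamma$ in case O. On road $5$ the set $B$ comes first, with weights $1,1,1$. So $Q_5=9\gamma$ in case I and $Q_5=6\gamma$ in case O. Altogether,

$$
\mathcal D_h=6\gamma+2\gamma-9\gamma=-\gamma\quad\text{(case I)},\qquad\mathcal D_h=6\gamma-\gamma-6\gamma=-\gamma\quad\text{(case O)}.
$$

The six states are not jointly dissipative, and Proposition 4.3 proves the theorem. ∎

## 6. Conclusion and future work

Under (A), and with auxiliary arcs of vanishing total length, $L^1$-contraction is the only obstacle to reproducing a complete node condition by fixed-time on/off-switching at junctions with at most four roads. From five roads on there is a further obstacle, which already shows in six constant solutions.

The construction proves existence and is not meant as a practical design. We have no bound on the number of auxiliary arcs needed for a given accuracy, and no rate of convergence for general data. Source terms and fluxes that are not uniformly concave are not covered. For a network with a prescribed number of arcs, finding the best schedule is an optimization problem in the switching times, to which an extension of the calculus of [16] could be applied.
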